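# Newton's Estimate and the EM Iteration Can Fail to Converge in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's recursive estimate of an identifiable mixing distribution is consistent when the parameter space is finite, and weakly consistent, under regularity conditions, when it is infinite. Its noise-free counterpart, the EM or Richardson–Lucy iteration, is in a similar position. We show that convergence in total variation can fail for both. We construct an identifiable model with a compact countable parameter space, a positive continuous kernel, likelihood ratios with uniformly bounded moments of each order, and a true mixing density at most twice the initial guess. In this model the EM iterates have no $L^1$-convergent subsequence. For every sequence of Robbins–Monro weights, the same is almost surely true of Newton's estimate.

We also find the critical tail exponent. Assume a positive identifiable kernel, a finite initial divergence and the usual second-moment bound on likelihood ratios. Then both algorithms converge in Kullback–Leibler divergence if the ratio of the true marginal density to the kernel has a uniformly bounded exponential moment, and no stretched exponential moment is enough. A small modification of either algorithm removes the need for this tail condition.

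## 1. Introduction

This paper asks whether two standard algorithms for mixture models recover the mixing density itself, or only its integrals against continuous functions. Let $p(x|\theta)$ be a known family of densities, and let

$$\Pi_f(x)=\int_\Theta p(x|\theta)f(\theta)\,d\mu(\theta)\tag{1.1}$$

be the mixture with unknown mixing density $f$. Newton's algorithm [17] estimates $f$ in one pass through a sample from $\Pi_f$. If $\Pi_f$ itself is supplied in place of the sample and full steps are taken, the algorithm becomes the EM iteration for solving (1.1). In image restoration this is called the Richardson–Lucy iteration [13, 19, 21].

Martin and Ghosh [14] analyzed Newton's algorithm as a stochastic approximation, with the Kullback–Leibler (KL) divergence $K(f,\cdot)$ as Lyapunov function. For finite $\Theta$ they proved consistency for every positive, identifiable kernel, and they raised the question of an infinite-dimensional extension. The extensions in [15, 20] give weak convergence. This leaves out quantities that the algorithm is used to estimate. In multiple testing, for instance, $\mu$ has an atom at the null value, and weak convergence does not imply that the mass of that atom is estimated consistently.

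One would expect the stronger conclusion to hold. The divergence $K(f,f_n)$ decreases strictly along the EM iteration until a solution is reached, and it does so for Newton's algorithm up to a convergent noise series. Our main result, Theorem 3.1, shows that its limit can nevertheless be positive. A single model, which satisfies the assumptions of the weak consistency theory, defeats the EM iteration and Newton's algorithm with every admissible sequence of weights.

Section 2 describes the algorithms and earlier work. Section 3 presents the counterexample and a matching convergence theorem. Under the assumptions of Section 2, a uniform exponential moment for $\Pi_f(x)/p(x|\theta)$ forces $K(f,f_n)\to0$, whereas an exponential moment for any smaller power of this ratio does not. Section 4 shows that a vanishing pull toward the initial guess restores convergence without a tail condition. Section 5 lists some open questions, and the proofs are in the Appendix.

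## 2. Newton's Estimate and the Mean Recursion

### 2.1 Algorithms and Assumptions

Let $\mu$ and $\nu$ be $\sigma$-finite measures on $\Theta$ and on the sample space $\mathcal X$. Let $p(x|\theta)$ be jointly measurable and a $\nu$-density in $x$. For $\mu$-densities $\varphi$ and $\psi$, write $K(\psi,\varphi)=\int\psi\log(\psi/\varphi)\,d\mu$ and

$$r_\varphi(\theta)=\int p(x|\theta)\frac{\Pi_f(x)}{\Pi_\varphi(x)}\,d\nu(x).$$

Both algorithms start from a density $f_0$ and use deterministic weights.

**Newton's Algorithm.** Take $w_n\in(0,1)$ with $\sum w_n=\infty$ and $\sum w_n^2<\infty$. Given i.i.d. observations $X_1,X_2,\ldots$ from $\Pi_f$, set

$$f_n(\theta)=f_{n-1}(\theta)\Big\{1-w_n+w_n\frac{p(X_n|\theta)}{\Pi_{f_{n-1}}(X_n)}\Big\}.\tag{2.1}$$

**Mean Recursion.** Take $w_n\in(0,1]$ with $\sum w_n=\infty$, and set

$$f_n=f_{n-1}\{1-w_n+w_nr_{f_{n-1}}\}.\tag{2.2}$$

Recursion (2.2) is the Euler scheme for the differential equation $\dot\varphi=\varphi(r_\varphi-1)$ studied in [14]. With $w_n\equiv1$ it is the EM iteration. In statements about both algorithms, "almost surely" can be ignored for (2.2).

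We use the following assumptions.

⟨A1⟩ $p$ and $f_0$ are positive, and $K(f,f_0)<\infty$.

⟨A2⟩ The only $\mu$-density $\varphi$ with $\Pi_\varphi=\Pi_f$ is $f$.

⟨A3⟩ $\displaystyle B=\sup_{\theta_1,\theta_2,\theta_3}\int\Big\{\frac{p(x|\theta_1)}{p(x|\theta_2)}\Big\}^2p(x|\theta_3)\,d\nu(x)<\infty.$

Condition A3 is the moment condition of [20]. For $a>0$ we also consider a tail condition.

⟨T$_a$⟩ For some $c>0$, $\displaystyle\ \sup_\theta\int\exp\Big[c\Big\{\frac{\Pi_f(x)}{p(x|\theta)}\Big\}^a\Big]\Pi_f(x)\,d\nu(x)<\infty.$

### 2.2 Review of Earlier Results

For finite $\Theta$, consistency of (2.1) is due to Ghosh and Tokdar [7] and, without their boundedness condition on $p$, to Martin and Ghosh [14]. Tokdar, Martin and Ghosh [20] and Martin and Tokdar [15] treat infinite $\Theta$. If $\Theta$ is compact, $p(x|\cdot)$ is bounded and continuous, the model is identifiable, and A1 and A3 hold, their results give $K(\Pi_f,\Pi_{f_n})\to0$ and $f_n\to f$ weakly, almost surely. Dixit and Martin [4] relax the moment condition for particular weights. Favaro and Fortini [5] study deconvolution, and Flores [6] relates the algorithm to a gradient flow.

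For the EM iteration on finite spaces, convergence was proved by Csiszár and Tusnády [3]. In infinite dimensions, Mülthei and Schorr [16] established monotonicity properties, and Resmerita, Engl and Iusem [18] proved weak convergence under boundedness assumptions; see also Chae, Martin and Walker [2]. We know of no earlier example in which the iterates fail to converge in $L^1$ although a solution with $K(f,f_0)<\infty$ exists.

In Hilbert space, weak convergence without norm convergence is known for convex gradient flows (Baillon [1]), the proximal point algorithm (Güler [8]) and alternating projections (Hundal [11]). From these examples we borrow the idea of steering an orbit through infinitely many coordinates while losing little distance from the solution. They rely on a freely chosen convex function or cone. Here only the linear equation (1.1) can be chosen, and the usual Hilbert space method for a consistent linear equation, Landweber's iteration, does converge in norm.

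## 3. Convergence in Total Variation

### 3.1 Failure of Convergence

**Theorem 3.1.** *For every $a\in(0,1)$ there is a model, with $\mathcal X$ countable, $\Theta\subset[0,1]$ countable and compact, and $\mu,\nu$ counting measures, together with positive densities $f$ and $f_0$ satisfying $f\le2f_0$, such that the following hold.*

1. *A1–A3 and T$_a$ are satisfied. The map $\varphi\mapsto\Pi_\varphi$ is injective, $p(x|\cdot)$ is continuous for each $x$, and A3 remains true with the square replaced by any positive power.*
2. *For every weight sequence allowed in (2.1), almost surely $\liminf_n\|f_n-f\|_1>0$ and $\{f_n\}$ has no $L^1$-convergent subsequence.*
3. *The same is true of the mean recursion for every weight sequence allowed in (2.2), and in particular of the EM iteration.*

**Remark 3.2.** The weak consistency theorem quoted in Section 2.2 applies to this model. Every point of $\Theta$ except $0$ is isolated, so Newton's estimate satisfies $f_n(\theta)\to f(\theta)$ almost surely for $\theta\ne0$. The proof exhibits a fixed positive amount of mass that keeps moving to new points. Hence $\limsup_n f_n(0)<f(0)$ almost surely: the mass of the atom at $0$ is estimated inconsistently.

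The example can also be put in the classical setting of integral equations.

**Corollary 3.3.** *There are a bounded, positive, measurable kernel on $[0,1]^2$ and a bounded positive density $f$ on $[0,1]$ such that the EM iterates for (1.1), started from $f_0\equiv1$, have no subsequence that converges even weakly in $L^1[0,1]$.*

### 3.2 The Model

Fix $a<1$ and an integer $A\ge4$ with $a(A+12)<A$. For $k\ge2$ and $0\le j\le k^2$, put

$$\Delta_k=k^{-A-13},\qquad \beta_k=k^{-2A-20},\qquad Q_k=k^{A+12},\qquad \eta_k=\beta_k/Q_k,$$

$$q_{kj}=j/k^2,\qquad \tau_{kj}=\exp\{(k+q_{kj})^A\},\qquad\tau_k=\tau_{k0}.$$

The parameter space consists of a base point $o$ and finite blocks $\Theta_k$, $k\ge2$. Block $k$ contains a *carrier* $c_k$ and *buffers* $b_{kji}$, for $1\le j<k^2$ and $0\le i\le k^A$. We identify $o$ with $0$ and the other points with $1,1/2,1/3,\ldots$ in any order.

To generate an observation, choose at most one coin from the following list, toss it, and record its label and the result.

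- The *balance coin* $(k,j)$, $1\le j<k^2$, is chosen with probability $\kappa_{kj}=1/\tau_{k,j-1}$. It shows heads with probability $\{1+m_{kj}(\theta)\}/2$, where
$$m_{kj}(c_k)=\Delta_kq_{kj},\qquad m_{kj}(c_{k+1})=-\Delta_k(1-q_{kj}),\qquad m_{kj}(b_{kji})=\tfrac12\ \text{ for all }i,$$
and $m_{kj}=0$ elsewhere.
- The *signal coin* $(k,j,i)$ is chosen with probability $\alpha_{kji}=\kappa_{kj}e^{-i}$. It shows heads with probability $\eta_k+\frac12$ if $\theta=b_{kji}$, and with probability $\eta_k$ otherwise.

The coins with first index $k$ have total probability $\gamma_k\le3k^2e^{-k^A}$, whatever the value of $\theta$. With the remaining probability, which exceeds $1/2$, the observation is blank.

The true density is $f=\beta_k$ on $\Theta_k$, with the remaining mass, which exceeds $1/2$, at $o$. The initial guess is $f_0=(f+f^*)/2$, where $f^*$ is supported on the carriers and $f^*(c_k)\propto k^{-2}$.

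The intuition is as follows. Balance coin $(k,j)$ asks that $c_{k+1}$ hold a fraction $q_{kj}$ of the mass on $\{c_k,c_{k+1}\}$. These coins act on widely separated time scales, so the fraction is raised in $k^2$ small steps, and little mass is lost on the way. Ordinarily the earlier coins would pull the fraction back. The buffers prevent this by absorbing the discrepancy, which turns each equation into an inequality. A buffer is depleted while its coin is pushing, and its signal coin restores it. The same signal coin later drains it, so the buffers work in relay, each on a slower time scale than the one before.

### 3.3 A Matching Convergence Theorem

**Theorem 3.4.** *Assume A1 and A3, and assume either*

1. *condition T$_1$; or*
2. *$\Theta\subset\mathbb R^d$ is bounded and $p(\cdot|\theta)$ is the $N_d(\theta,\sigma^2I)$ density, with $\sigma$ known.*

*If A2 holds, then $K(f,f_n)\to0$ and $\|f_n-f\|_1\to0$ almost surely, for both (2.1) and (2.2). Without A2, the mean recursion still converges in $L^1$ to a density $f_\infty$ with $\Pi_{f_\infty}=\Pi_f$.*

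Combining Theorems 3.1 and 3.4 gives the threshold.

**Corollary 3.5.** *Fix either algorithm and any weight sequence allowed for it. Assumptions A1–A3 and T$_a$ imply $\|f_n-f\|_1\to0$ almost surely in every model if and only if $a\ge1$.*

**Example 3.6.** In the multiple testing model of [14], $\mu$ is Lebesgue measure plus a point mass at $0$, and $f(0)$ is the proportion of true null hypotheses. Let $\Theta$ be a bounded interval, let the errors be normal, logistic, Laplace or Student-$t$ with known scale, and assume A1. These location models are identifiable, and the last three have bounded likelihood ratios. Theorem 3.4 therefore gives $f_n(0)\to f(0)$ almost surely. By Remark 3.2, such a conclusion does not follow from the hypotheses of the weak consistency theorem alone.

## 4. Anchored Algorithm

The failure in Theorem 3.1 is not caused by a lack of information in the data. It can be removed by a multiplicative version of Halpern's anchoring [9].

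**Anchored Algorithm.** Choose deterministic $\delta_n\in(0,1)$ with $\sum\delta_n=\infty$ and $\delta_n/w_n\to0$. At step $n$, apply (2.1) or (2.2) to $f_{n-1}$, call the result $\tilde f_n$, and set

$$f_n\propto\tilde f_n^{\,1-\delta_n}f_0^{\,\delta_n}.$$

One choice is $\delta_n=w_n/(2+w_1+\cdots+w_n)$. The algorithm remains recursive and costs one extra normalization per step.

**Theorem 4.1.** *Under A1–A3, both anchored algorithms satisfy $K(f,f_n)\to0$ almost surely.*

## 5. Discussion

Along the differential equation of [14], the derivative of $K(f,\varphi)$ is $-\int(\Pi_f-\Pi_\varphi)^2/\Pi_\varphi\,d\nu$. In the model of Section 3.2 this is strictly negative at every $\varphi\ne f$, just as in the finite case. Theorem 3.1 shows that compactness of the finite simplex, the other ingredient of the proof in [14], cannot be replaced by compactness of $\Theta$ and moment bounds.

The threshold in Corollary 3.5 concerns classes of kernels. Condition T$_1$ is not necessary for an individual kernel, as the normal case of Theorem 3.4 shows. Our counterexample is built for its purpose, and we do not know whether a familiar family, such as the gamma scale family, can behave in the same way. We have also assumed throughout that the model is correctly specified, and we have not considered rates of convergence.

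## Appendix: Proofs

### A.1 A Descent Inequality

Write $\Pi_f[g]=\int g\,\Pi_f\,d\nu$ and $W_n=w_1+\cdots+w_n$, with $W_0=0$. Put

$$v_\varphi=\Pi_\varphi/\Pi_f,\qquad \chi(\varphi)=\Pi_f\big[(1-v_\varphi)^2/v_\varphi\big]=\int f(r_\varphi-1)\,d\mu,\qquad\chi_n=\chi(f_n).$$

By the Cauchy–Schwarz inequality, $\|\Pi_\varphi-\Pi_f\|_1^2\le\chi(\varphi)$. By Jensen's inequality, A3 remains true when any of its three densities is replaced by a mixture. In particular, $B^{-1/2}\le r_\varphi\le B^{1/2}$.

If $u=w(\rho-1)$ with $0<w\le1$ and $\rho>0$, then $1+u\ge\min(1,\rho)$. The bounds $u/(1+u)\le\log(1+u)\le u$ therefore give

$$0\le u-\log(1+u)\le w^2(\rho^2+\rho^{-2}),\qquad\log^2(1+u)\le w^2(\rho^2+\rho^{-2}).\tag{A.1}$$

The next lemma is a version of the standard descent inequalities in [7, 20] and [3, 16].

**Lemma A.1.** *Assume A1 and A3. There is a $c_0>0$ such that the result $\tilde f_n$ of applying (2.1) or (2.2) to $f_{n-1}$ satisfies*

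$$K(f,\tilde f_n)\le K(f,f_{n-1})-c_0w_n\chi_{n-1}+\xi_n.\tag{A.2}$$

*For (2.2), $\xi_n=0$. For (2.1), $\xi_n-2Bw_n^2$ is a martingale difference with variance at most $2Bw_n^2$. For the unmodified algorithms, $K(f,f_n)$ converges almost surely to a finite limit, and $\sum w_n\mathbb E\chi_{n-1}<\infty$.*

*Proof.* For (2.1), the change in divergence is $-\int f\log\{1+w_n(\rho-1)\}\,d\mu$, where $\rho(\theta)=p(X_n|\theta)/\Pi_{f_{n-1}}(X_n)$. By (A.1) and A3, its conditional mean is at most $-w_n\chi_{n-1}+2Bw_n^2$, and its conditional second moment is at most $2Bw_n^2$.

For (2.2), put $\varphi=f_{n-1}$ and $S=\int f\log r_\varphi\,d\mu$. By concavity of the logarithm, the divergence decreases by at least $w_nS$, and $S\ge K(\Pi_f,\Pi_\varphi)$. Since $r_\varphi-1=\int(p/\Pi_\varphi)(\Pi_f-\Pi_\varphi)\,d\nu$, the Cauchy–Schwarz inequality gives

$$(r_\varphi-1)^2\le4B\int(\Pi_f^{1/2}-\Pi_\varphi^{1/2})^2d\nu\le4BS.$$

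Now $\log r\ge(r-1)-(r-1)^2/r$ yields $S\ge\chi(\varphi)-4B^{3/2}S$. So (A.2) holds in both cases with $c_0=(1+4B^{3/2})^{-1}$.

The series $\sum\xi_n$ converges almost surely. Thus $K(f,f_n)-\sum_{i\le n}\xi_i$ is nonincreasing and bounded below, and $K(f,f_n)$ converges. Summing the expectations in (A.2) gives the last claim. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.3

**The assumptions.** The kernel is positive. For each $x$ we have $p(x|\theta)=p(x|o)$ for all but finitely many $\theta$, so the kernel is continuous. Since $f\le2f_0$, A1 holds.

The signal coins determine $\varphi$ at every buffer. Two balance coins of block $k$ then determine $\varphi(c_k)$ and $\varphi(c_{k+1})$, and normalization determines $\varphi(o)$. Hence $\varphi\mapsto\Pi_\varphi$ is injective.

On an outcome of a coin of block $k$, every likelihood ratio lies in $[\eta_k,\eta_k^{-1}]$, and $\Pi_f(x)/p(x|\theta)\le Q_k$. On the blank outcome all ratios equal one. For all $s,c>0$,

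$$\sum_k\gamma_k\eta_k^{-s}<\infty\qquad\text{and}\qquad\sum_k\gamma_k\exp(cQ_k^a)<\infty,$$

the latter because $a(A+12)<A$. This proves part 1.

**The mean field.** Put $D_\varphi(\theta)=r_\varphi(\theta)-r_\varphi(o)$ and $m_{kj}(\varphi)=\sum_\theta m_{kj}(\theta)\varphi(\theta)$, and define

$$g_{kj}(\varphi)=\kappa_{kj}\frac{m_{kj}(\varphi)-m_{kj}(f)}{1-m_{kj}(\varphi)^2}.$$

Since $|m_{kj}|\le1/2$, we have $|g_{kj}|\le2\kappa_{kj}$. Summing over its two results shows that balance coin $(k,j)$ contributes $-m_{kj}(\theta)g_{kj}(\varphi)$ to $D_\varphi(\theta)$.

Signal coin $(k,j,i)$ contributes only at $\theta=b_{kji}$. With $y=\varphi(b_{kji})$, its contribution is

$$\frac{\alpha_{kji}}2\Big\{\frac{\eta_k+\beta_k/2}{\eta_k+y/2}-\frac{1-\eta_k-\beta_k/2}{1-\eta_k-y/2}\Big\}.$$

The second fraction is at most $4$. The first is positive, and is at least $Q_k/3$ if $y\le\eta_k$. Therefore

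$$D_\varphi(b_{kji})+\tfrac12g_{kj}(\varphi)\ge\begin{cases}-2\alpha_{kji}&\text{always},\\ \alpha_{kji}Q_k/10&\text{if }\varphi(b_{kji})\le\eta_k.\end{cases}\tag{A.3}$$

Now fix either algorithm and its weights. Let $\varphi_t=f_n$ for $W_n\le t<W_{n+1}$, and define the continuous functions

$$\ell_t(\theta)=\log\frac{f_0(\theta)}{f_0(o)}+\int_0^tD_{\varphi_s}(\theta)\,ds,\qquad\lambda_{kj}(t)=\int_0^tg_{kj}(\varphi_s)\,ds,\qquad u_{kj}=\Delta_k\lambda_{kj}.$$

For $k\ge3$ we have the identity

$$\ell_t(c_k)=\ell_0(c_k)+\sum_j(1-q_{k-1,j})u_{k-1,j}(t)-\sum_jq_{kj}u_{kj}(t).\tag{A.4}$$

The bound on $g_{kj}$ gives

$$|u_{kj}(t)|\le2\Delta_k\quad\text{for }t\le\tau_{k,j-1}.\tag{A.5}$$

The next lemma removes both the sampling noise and the discretization error.

**Lemma A.2.** *Almost surely, for all large $k$ and all $\theta\in\Theta_k$,*

$$\sup_{t\ge0}\Big|\log\frac{\varphi_t(\theta)}{\varphi_t(o)}-\ell_t(\theta)\Big|\le k^{-10}.$$

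*Proof.* Let $E_k$ be the set of outcomes of the coins of blocks $k-1$ and $k$. It has probability $\gamma_k'=\gamma_{k-1}+\gamma_k$ under every mixture, and $\gamma_k'$ decreases faster than any power of $k$. For $\theta\in\Theta_k$, the densities $p(\cdot|\theta)$ and $p(\cdot|o)$ agree outside $E_k$. On $E_k$, all ratios of mixtures lie in $[\eta_k,\eta_k^{-1}]$.

It follows that $|D_\varphi(\theta)|\le\gamma_k'/\eta_k$. Since $w_n\le1$, it suffices to bound the error at the times $W_n$ by $k^{-10}/2$. Call the supremum of these errors $R(\theta)$.

For (2.1), put $\rho_n(\theta)=p(X_n|\theta)/\Pi_{f_{n-1}}(X_n)$. The increment of $\log\{f_n(\theta)/f_n(o)\}$ vanishes unless $X_n\in E_k$. By (A.1), it differs from $w_n\{\rho_n(\theta)-\rho_n(o)\}$ by at most $2w_n^2\eta_k^{-2}\mathbf 1\{X_n\in E_k\}$. The variable $\rho_n(\theta)-\rho_n(o)$ has conditional mean $D_{f_{n-1}}(\theta)$ and conditional second moment at most $\gamma_k'\eta_k^{-2}$. With $S=\sum w_n^2$, Doob's inequality gives

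$$\mathbb ER(\theta)\le2S\gamma_k'\eta_k^{-2}+2(S\gamma_k')^{1/2}\eta_k^{-1}.$$

Both $|\Theta_k|$ and $\eta_k^{-1}$ grow polynomially. Markov's inequality and the Borel–Cantelli lemma finish this case.

For (2.2), the blank outcome gives $r_\varphi\ge1/2$. The derivative of $\log(1+u)-u$ is at most $2|u|$ in absolute value for $u\ge-1/2$. So the error in step $n$, with $\varphi=f_{n-1}$, is at most

$$2w_n^2\,|D_\varphi(\theta)|\,\max\{|r_\varphi(\theta)-1|,\,|r_\varphi(o)-1|\}.$$

We have $D_\varphi(\theta)=\int\{p(\cdot|\theta)-p(\cdot|o)\}(\Pi_f-\Pi_\varphi)/\Pi_\varphi\,d\nu$. The Cauchy–Schwarz inequality gives $D_\varphi(\theta)^2\le\gamma_k'\eta_k^{-2}\chi(\varphi)$, and likewise $(r_\varphi-1)^2\le B\chi(\varphi)$. Hence

$$R(\theta)\le2(B\gamma_k')^{1/2}\eta_k^{-1}\sum_nw_n\chi_{n-1},$$

and the series is finite by Lemma A.1. ∎

The rest of the argument is deterministic. Fix a realization on which Lemma A.2 holds and $K(f,f_n)$ is bounded. Since $K(f,\varphi)\ge-f(o)\log\varphi(o)-\log2$, we have $\inf_t\varphi_t(o)>0$. Thus, for all large $k$, all $\theta\in\Theta_k$ and all $t$,

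$$\ell_0(\theta)\ge-k,\qquad\ell_t(\theta)\le\log k,\qquad\ell_t(\theta)\le-k\ \Longrightarrow\ \varphi_t(\theta)\le\eta_k.\tag{A.6}$$

Let $U_{kj}(t)=\max_{s\le t}u_{kj}(s)\ge0$. The key step is that the buffers make $u_{kj}$ almost nondecreasing.

**Lemma A.3.** *For all large $k$, all $j$ and all $t\le\tau_{k+2}$,*

$$0\le U_{kj}(t)-u_{kj}(t)\le k^{-11}\{1+U_{kj}(t)\}.$$

*Proof.* Drop the indices $k,j$. Put $I=k^A$, $\alpha_i=\kappa e^{-i}$, $\ell^i_s=\ell_s(b_{kji})$ and $\Lambda=\max_{s\le t}|\lambda(s)|$. We may assume $\Lambda>0$.

First, $\ell^i$ cannot stay below $-k$ throughout a closed subinterval of $[0,t]$ of length

$$d_i=10\Lambda/(\alpha_iQ).$$

Suppose that it does, and let $s'$ be the right endpoint. By continuity and (A.6), there is a last time $s<s'$ with $\ell^i_s=-k$, and $s'-s\ge d_i$. The second case of (A.3) applies on $[s,s']$. This gives the contradiction

$$0>\ell^i_{s'}-\ell^i_s\ge-\Lambda+\alpha_iQd_i/10=0.$$

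Second, suppose that $\ell^i_s\ge-k$ and $s'\ge s$. Then $\ell^i_{s'}-\ell^i_s\le2k$ by (A.6), and the first case of (A.3) gives

$$\lambda(s)-\lambda(s')\le4k+4\alpha_i(s'-s).\tag{A.7}$$

Now fix $t'\le t$ and put $s_{-1}=t'$. For $i=0,\ldots,I$, let $s_i$ be the first time in $[s_{i-1},t]$ at which $\ell^i\ge-k$, with $s_i=t$ if there is none. By the first observation, $s_i-s_{i-1}\le d_i$. We bound the decrease of $\lambda$ between the endpoints of each resulting interval.

- On $[t',s_0]$ it is at most $2\kappa d_0=20\Lambda/Q$.
- On $[s_i,s_{i+1}]$, $0\le i<I$, it is at most $4k+4\alpha_id_{i+1}=4k+40e\Lambda/Q$, by (A.7).
- On $[s_I,t]$ it is at most $4k+4$, by (A.7), because $\alpha_It\le\exp\{(k+2)^A-2k^A\}\le1$.

The last two bounds are trivial if the left endpoint equals $t$. Adding up gives $\lambda(t')-\lambda(t)\le200I(k+\Lambda/Q)$. After multiplication by $\Delta$, this reads

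$$u(t')-u(t)\le200k^{-12}\Big\{1+\max_{s\le t}|u(s)|\Big\}.\tag{A.8}$$

Apply (A.8) with $t'=0$ and with $t$ replaced by each earlier time. For large $k$ this shows that $\max_{s\le t}|u(s)|\le\max\{1,U(t)\}$. Substituting in (A.8) and maximizing over $t'$ proves the lemma. ∎

**Transfer from $c_k$ to $c_{k+1}$.** Let $k$ be large and $t\le\tau_{k+1}$. The constants implied by $O(\cdot)$ below do not depend on $k$, $j$ or $t$.

Apply (A.4) to $c_{k+1}$. Its last sum is $O(k^2\Delta_k)$ by (A.5), so (A.6) gives $\sum_j(1-q_{kj})u_{kj}(t)\le O(k)$. We have $1-q_{kj}\ge k^{-2}$, and $u_{kj}\ge U_{kj}/2-k^{-11}$ by Lemma A.3. Hence

$$\sum_jU_{kj}(t)=O(k^3).\tag{A.9}$$

Lemma A.3 also covers block $k-1$ up to time $\tau_{k+1}$. Applying (A.4) to $c_k$ and using (A.9) gives, in the same way, $\sum_jU_{k-1,j}(t)=O(k^5)$. By Lemma A.3, replacing every $u$ in blocks $k-1$ and $k$ by the corresponding $U$ therefore causes a total error of $O(k^{-6})$.

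Put $M_k=\exp\ell_{\tau_k}(c_k)$, and abbreviate $q_j=q_{kj}$ and $U_j=U_{kj}$. For $0\le t\le\tau_{k+1}$, define

$$V_0(t)=M_k\exp\Big\{-\sum_jq_jU_j(t)\Big\},\qquad V_1(t)=\exp\Big\{\ell_0(c_{k+1})+\sum_j(1-q_j)U_j(t)\Big\}.$$

The functions $U_{k-1,j}$ are nondecreasing. So (A.4), (A.5) and Lemma A.2 give, for $\tau_k\le t\le\tau_{k+1}$,

$$\frac{\varphi_t(c_k)}{\varphi_t(o)}\ge V_0(t)\{1-O(k^{-6})\},\qquad\frac{\varphi_t(c_{k+1})}{\varphi_t(o)}=V_1(t)\{1+O(k^{-6})\}.\tag{A.10}$$

Let $V=V_0+V_1$ and $z=V_1/V$. The $U_j$ are Lipschitz and nondecreasing, and

$$d\log\frac z{1-z}=\sum_jdU_j,\qquad d\log V=-\sum_j(q_j-z)\,dU_j.\tag{A.11}$$

In particular, $z$ is nondecreasing. For large $k$ we also have $V\ge V_1(0)=f_0(c_{k+1})/f_0(o)\ge k^{-3}$, $M_k\le k$ and $\varphi_t(o)\ge2/k$.

We claim that

$$z(\tau_{kj})\ge q_j-k^{-2},\qquad0\le j<k^2.\tag{A.12}$$

This is clear for $j=0$. If it fails for some $j\ge1$, then $q_j-z>k^{-2}$ throughout $[\tau_k,\tau_{kj}]$. The buffers contribute nonnegatively to $m_{kj}(\varphi_t)$, so on this interval (A.10) gives

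$$m_{kj}(\varphi_t)\ge\Delta_k\,\varphi_t(o)\,V(t)\{q_j-z(t)-O(k^{-6})\}\ge\Delta_kk^{-6}.$$

On the other hand, $m_{kj}(f)\le2k^A\beta_k=2\Delta_kk^{-7}$. Hence $g_{kj}(\varphi_t)\ge\kappa_{kj}\Delta_kk^{-6}/2$ on the interval. Also $\kappa_{kj}\tau_k\le1$ and $\kappa_{kj}\tau_{kj}\ge\exp(Ak^{A-3})\ge e^k$. Consequently

$$u_{kj}(\tau_{kj})\ge-2\Delta_k+\tfrac12\Delta_k^2k^{-6}(e^k-1).$$

This contradicts (A.9) for large $k$, and proves (A.12).

We can now bound the loss of mass in (A.11). Before time $\tau_{k,j-1}$, the $j$th term lowers $\log V$ by at most $2\Delta_k$, by (A.5). After that time, $q_j-z\le2k^{-2}$ by (A.12), and $q_j-z\le0$ once $z\ge1-k^{-2}$. Moreover, $\log\{z/(1-z)\}$ starts at a value of at least $-4\log k$, and is below $2\log k$ as long as $z<1-k^{-2}$. So $\sum_jU_j$ increases by at most $6\log k$ during that period. Since $V(0)\ge M_k$,

$$\log V(t)\ge\log M_k-2k^2\Delta_k-12k^{-2}\log k,\qquad t\le\tau_{k+1}.\tag{A.13}$$

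At the end of the transfer, $z(\tau_{k+1})\ge1-2k^{-2}$ by (A.12), and $M_{k+1}=V_1(\tau_{k+1})\{1+O(k^{-6})\}$. Thus

$$\log M_{k+1}\ge\log M_k-O(k^{-2}\log k).$$

These losses are summable and each $M_k$ is positive, so $\inf_kM_k>0$. By (A.10), (A.13) and $\inf_t\varphi_t(o)>0$, there is an $\varepsilon>0$, depending on the realization, such that for all large $k$,

$$f_n(c_k)+f_n(c_{k+1})\ge\varepsilon\quad\text{whenever }\tau_k\le W_n\le\tau_{k+1}.\tag{A.14}$$

Any fixed density $\psi$ has $\psi(c_k)\to0$. Hence $\liminf_n\|f_n-\psi\|_1\ge\varepsilon$ for every $\psi$, which proves parts 2 and 3. ∎

*Proof of Corollary 3.3.* Partition $[0,1]$ into intervals $J_\theta$ of length $f_0(\theta)$. Partition a second copy into intervals $L_x$ of length proportional to $\sup_\theta p(x|\theta)$; these suprema sum to at most $2$. On $L_x\times J_\theta$, let the new kernel equal $p(x|\theta)/|L_x|\le2$. On $J_\theta$, let the true density equal $f(\theta)/f_0(\theta)\le2$.

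The EM iterates from the uniform density equal $f_n(\theta)/f_0(\theta)$ on $J_\theta$. By (A.14), they put mass at least $\varepsilon$ on sets whose length tends to zero. No subsequence is uniformly integrable, so none converges weakly in $L^1$, by the Dunford–Pettis theorem. ∎

### A.3 Proof of Theorem 3.4

We show that $\{f_n\}$ is Cauchy by comparing each iterate with a much later one that has a small residual. This device is familiar from the analysis of Landweber's iteration [10].

**Lemma A.4.** *Under the assumptions of Theorem 3.4, there are $C,c_1>0$ such that, for all densities $\psi,\varphi$ and all $H\ge1$,*

$$\int\psi(r_\varphi-1)\,d\mu\le3\chi(\varphi)+CH\chi(\psi)+Ce^{-c_1H}.$$

*Proof.* The left side equals $\chi(\varphi)+\Pi_f[(v_\psi-1)(v_\varphi^{-1}-1)]$. Put $F(v)=(1-v)^2/v$. The product in brackets is at most

- $F(v_\psi)+F(v_\varphi)$, if $v_\psi\le2$ and $v_\varphi\ge1/2$;
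- $2F(v_\varphi)$, if $v_\psi\le2$ and $v_\varphi<1/2$;
- $v_\psi/v_\varphi$, if $v_\psi>2$.

So the left side is at most $3\chi(\varphi)+\chi(\psi)+J$, where $J=\Pi_f[(v_\psi/v_\varphi)\mathbf 1\{v_\psi>2\}]$. Note that $\Pi_f[(v_\psi/v_\varphi)^2]\le B$ by A3.

Assume T$_1$. Since $v\mapsto e^{c/v}$ is convex, $\Pi_f[e^{c/v_\varphi}]$ is bounded uniformly in $\varphi$. Also $v\le4F(v)$ for $v\ge2$. Splitting according to whether $v_\varphi^{-1}\le H$ gives

$$J\le4H\chi(\psi)+B^{1/2}\,\Pi_f[\mathbf 1\{v_\varphi^{-1}>H\}]^{1/2}\le4H\chi(\psi)+Ce^{-cH/2}.$$

In the normal case, rescale so that $\sigma=1$, and suppose $|\theta|\le R$ on $\Theta$. In this paragraph, norms refer to the standard normal distribution. The density of $\Pi_\psi$ with respect to that distribution is $L_\psi=\int e^{\theta'x-|\theta|^2/2}\psi\,d\mu$. By Jensen's inequality, each positive or negative moment of $L_\psi$ is bounded uniformly in $\psi$.

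Expand $G=L_\psi-L_f=\sum_iG_i$, where $G_i$ is its Hermite component of degree $i$. Then $\|G_i\|_2\le\min\{\|G\|_2,\,2R^i/\sqrt{i!}\}$. Gaussian hypercontractivity [12, Chapter 5] states that $\|G_i\|_q\le(q-1)^{i/2}\|G_i\|_2$ for $q\ge2$. Bounding the minimum by the geometric mean and summing gives $\|G\|_{32}\le C\|G\|_2^{1/2}$. Furthermore,

$$\|G\|_2^2\le\|GL_\psi^{-1/2}\|_2\,\|GL_\psi^{1/2}\|_2\le C\chi(\psi)^{1/2}.$$

Since $v_\psi>2$ means $G>L_f$, we obtain

$$\Pi_f[\mathbf 1\{v_\psi>2\}]\le\|G^{16}L_f^{-15}\|_1\le C\|G\|_{32}^{16}\le C\chi(\psi)^2.$$

The Cauchy–Schwarz inequality now gives $J\le C\chi(\psi)$. ∎

*Proof of Theorem 3.4.* For $k<n$, put $\Gamma_{kn}=\sum_{j=k}^{n-1}w_{j+1}(r_{f_j}-1)$, a bounded function on $\Theta$. For (2.2), the inequality $\log(1+u)\le u$ gives $K(f_n,f_k)\le\int f_n\Gamma_{kn}\,d\mu$.

For (2.1), the conditional second moment of $f_{j+1}(\theta)/f_j(\theta)$ is at most $\exp\{2w_{j+1}(r_{f_j}(\theta)-1)+2Bw_{j+1}^2\}$. Hence

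$$Y=\int\frac{f_n^2}{f_k}e^{-2\Gamma_{kn}}d\mu\quad\text{satisfies}\quad\log\mathbb EY\le\zeta_k:=2B\sum_{j>k}w_j^2.$$

By Jensen's inequality, $\log Y\ge K(f_n,f_k)-2\int f_n\Gamma_{kn}\,d\mu$. Set $\zeta_k=0$ for (2.2). In both cases, Lemma A.4 gives

$$\mathbb EK(f_n,f_k)\le\varepsilon_k+2CW_n\{H\,\mathbb E\chi_n+e^{-c_1H}\},\qquad\varepsilon_k=\zeta_k+6\sum_{j\ge k}w_{j+1}\mathbb E\chi_j.$$

By Lemma A.1, $\varepsilon_k\to0$.

The series $\sum w_{n+1}\mathbb E\chi_n$ converges, while $\sum w_{n+1}/(W_n\log W_n)$, taken over large $n$, diverges. So there is a deterministic subsequence $n_i$ along which $W_n(\log W_n)\mathbb E\chi_n\to0$. Taking $H=(2/c_1)\log W_n$ gives

$$\limsup_{i\to\infty}\mathbb EK(f_{n_i},f_k)\le\varepsilon_k\quad\text{for every }k.\tag{A.15}$$

By Pinsker's inequality, $\mathbb E\|f_k-f_{k'}\|_1\le(2\varepsilon_k)^{1/2}+(2\varepsilon_{k'})^{1/2}$. Thus $\mathbb E\|f_n-f_\infty\|_1\to0$ for some, possibly random, density $f_\infty$. Since $\mathbb E\chi_{n_i}\to0$, we have $\Pi_{f_\infty}=\Pi_f$ almost surely. This proves the last assertion of the theorem.

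Under A2, $f_\infty=f$. Pass to a further subsequence along which $f_{n_i}\to f$ in $L^1$ almost surely. Lower semicontinuity of $K$, Fatou's lemma and (A.15) give $\mathbb EK(f,f_k)\le\varepsilon_k$. The almost sure limit of $K(f,f_k)$ in Lemma A.1 is therefore zero. Pinsker's inequality gives convergence in $L^1$. ∎

### A.4 Proof of Theorem 4.1

Fix $\varepsilon>0$. The set of densities $\psi$ with $K(\psi,f_0)\le K(f,f_0)-\varepsilon$ is convex and closed in $L^1(\mu)$. The ratios $\psi/f_0$ are uniformly integrable under $f_0\,d\mu$, so this set is weakly compact. The function $\psi\mapsto\|\Pi_\psi-\Pi_f\|_1$ is weakly lower semicontinuous, and by A2 it is positive on the set. It is therefore bounded away from zero there. Hence there is a $C_\varepsilon<\infty$ such that, for all densities $\psi$,

$$K(f,f_0)-K(\psi,f_0)\le\varepsilon+C_\varepsilon\|\Pi_\psi-\Pi_f\|_1^2.\tag{A.16}$$

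Let $Z_n$ be the normalizing constant in the anchoring step. Every density $\psi$ satisfies

$$(1-\delta_n)K(\psi,\tilde f_n)+\delta_nK(\psi,f_0)=K(\psi,f_n)-\log Z_n.$$

Take $\psi=f$ and $\psi=f_n$, and subtract. Writing $K_n=K(f,f_n)$, we get

$$K_n=(1-\delta_n)\{K(f,\tilde f_n)-K(f_n,\tilde f_n)\}+\delta_n\{K(f,f_0)-K(f_n,f_0)\}.\tag{A.17}$$

The triangle and Pinsker inequalities give

$$\|\Pi_{f_n}-\Pi_f\|_1^2\le3\{\chi_{n-1}+\|\tilde f_n-f_{n-1}\|_1^2+2K(f_n,\tilde f_n)\}.$$

The middle term is at most $4w_n^2$ for (2.1). For (2.2) it is at most $\|\Pi_{f_{n-1}}-\Pi_f\|_1^2\le\chi_{n-1}$.

Insert these bounds, (A.2) and (A.16) into (A.17). Since $\delta_n/w_n\to0$, the coefficients of $\chi_{n-1}$ and $K(f_n,\tilde f_n)$ are eventually negative. Thus, for large $n$,

$$K_n\le(1-\delta_n)K_{n-1}+\delta_n\varepsilon+\xi_n',$$

where $\xi_n'=(1-\delta_n)\xi_n+12C_\varepsilon\delta_nw_n^2$ for (2.1), and $\xi_n'=0$ for (2.2).

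The series $\sum\xi_n'$ converges almost surely, so $R_n=\sum_{i>n}\xi_i'\to0$. For large $n$,

$$K_n+R_n\le(1-\delta_n)(K_{n-1}+R_{n-1})+\delta_n(\varepsilon+R_{n-1}).$$

Because $\sum\delta_n=\infty$, it follows that $\limsup K_n\le\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎
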